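\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[linesnumbered,ruled]{algorithm2e}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{asmp}{Assumption}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal Last-iterate Convergence in Regularized Linear Graphon Mean Field Games with Population-dependent Transitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graphon mean field games (GMFG) describe large populations of heterogeneous agents. For $\lambda$-regularized monotone GMFGs under bandit feedback, Dong, Wang and Yu gave last-iterate rates of $\tilde O(T^{-1/4})$ in the tabular case and $\tilde O(T^{-1/5})$ in the linear case, measured in KL divergence to the equilibrium. We improve both to $\tilde O(\lambda^{-2}T^{-1})$, and show that this is optimal in $T$ and $\lambda\le 1$ up to logarithmic factors. The guarantee holds with high probability for the policies played in every episode. Each agent runs mirror descent on its own trajectories, no coverage condition is assumed, and the bound in the linear case does not depend on the number of states. The theorem also allows the transitions to depend on the population, with a coupling strength of order $\lambda$. This order is the largest possible: at coupling $8\lambda$, a game with monotone costs can have three equilibria.
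\end{abstract}

\section{Introduction}

Road traffic, epidemics and financial markets all involve many individuals, each of whom has little influence on the rest. Mean field games \citep{huang2006,lasry2007} model such systems by letting each agent respond to the distribution of the population. Graphon mean field games (GMFG) let different agents respond to different parts of the population \citep{parise2019,zhang2023}.

When the costs are monotone and the model is known, mirror descent computes the regularized equilibrium \citep{zhang2023}. In finite homogeneous games with Lipschitz costs it does so at a geometric rate \citep{isobe2024}. An agent who learns by playing has much less information, since it sees only the states it visits and the costs it pays. It also cares about the policy it currently uses, and not about an average of past policies. \citet{dong2024} studied this problem. Their last-iterate rates are $\tilde O(T^{-1/4})$ for tabular GMFGs and $\tilde O(T^{-1/5})$ for linear GMFGs.

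Two gaps remain. First, the rate $O(\lambda^{-2}T^{-1})$ is attainable in regularized matrix games \citep{fiegel2025}, but we know of no published improvement on $T^{-1/5}$ for linear GMFGs. Second, the population often changes how agents move as well as what they pay. The model of \citet{dong2024} includes this effect, but the monotonicity inequality in their proofs was established only for transitions that do not depend on the population. This leads to the following question.
\begin{center}
\textit{What is the optimal last-iterate rate in linear GMFGs with bandit feedback,\\ and does it survive when the population affects the transitions?}
\end{center}

In this work, we show that the optimal rate is $\tilde\Theta(\lambda^{-2}T^{-1})$, up to factors polynomial in the feature dimension and the horizon (Theorems~\ref{thm:main} and~\ref{thm:lower}). The upper bound holds for arbitrary graphons and infinite state spaces, and it includes tabular games. It allows population-dependent transitions with coupling strength of order $\lambda$, and Proposition~\ref{prop:three} shows that this order cannot be increased. When the transitions do not depend on the population, the costs need no smoothness at all.

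\section{Related Works}

\paragraph{Mean Field Game (MFG)}
Under monotonicity, fictitious play and mirror descent were analyzed in continuous time by \citet{perrin2020} and \citet{perolat2022}. \citet{isobe2024} proved last-iterate convergence in discrete time with exact value functions. Recent work develops monotone inclusion and Mirror-Prox methods \citep{aydin2026,bayraktar2026}, and \citet{hu2024} study online learning in tabular monotone games. Population-dependent transitions have been treated under contraction conditions, in which the regularization must also dominate the interaction through the costs \citep{yardim2023}. They have also been treated by centralized model-based methods \citep{huang2023}.

\paragraph{Graphon Mean Field Game (GMFG)}
\citet{zhang2023} proved that regularized equilibria exist and gave an $\tilde O(T^{-1/2})$ rate for averaged policies. Their results with function approximation assume exploratory behavior policies. The closest work to ours is \citet{dong2024}. We keep their feedback model, their convergence metric and the form of their mirror descent step, and we replace their gradient estimator.

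\paragraph{Last-iterate Convergence under Bandit Feedback}
\citet{cai2023} obtained rates for zero-sum matrix and Markov games. \citet{fiegel2025} proved an $O(\lambda^{-2}T^{-1})$ bound on the expected KL divergence in regularized matrix games. \citet{zhang2026} obtained an $\tilde O(T^{-1/4})$ duality gap in tabular zero-sum Markov games under a hitting time assumption.

\paragraph{Adversarial Linear MDPs}
For a fixed transition kernel, efficient algorithms with $\tilde O(\sqrt T)$ regret are now known \citep{liu2026,kulkarni2026}. \citet{kulkarni2026} and \citet{levy2026} group the features of the previous period into shells, whiten each shell, and truncate outside the shells. Our cells have the same architecture, and we build them by the outlier removal of \citet{dunagan2004}. Shrinking uncertain values toward zero is in the spirit of \citet{cassel2024}, and propagating bonuses through the values is in the spirit of \citet{luo2021}. Inside a cell we use a recursive estimator. We analyze it by summation by parts, as in stochastic approximation \citep{benveniste1990}, and by the drift method of \citet{hajek1982}. The regret bounds above do not control individual iterates, and they do not apply when the kernel and the features change during learning.

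\section{Preliminary}

Agents are indexed by $\alpha$ in a probability space $(\mathcal I,\nu)$. The state space $\mathcal S$ is standard Borel, the action set $\mathcal A$ has $A\ge2$ elements, the horizon is $H$, and the initial distribution is $\mu_1$. Let $\mathcal Z$ be the set of nonnegative measures on $\mathcal S$ of mass at most one. The symbol $\|\cdot\|$ denotes the total variation ($\ell_1$) norm for measures, the Euclidean norm for vectors, and the operator norm for matrices.

Given graphons $W_h:\mathcal I^2\to[0,1]$ and state distributions $\mu_h^{\alpha'}$, the aggregate of agent $\alpha$ is
\[
z_h^\alpha=\int_{\mathcal I}W_h(\alpha,\alpha')\,\mu_h^{\alpha'}\,d\nu(\alpha')\in\mathcal Z .
\]
The agent pays $c_h(s,a,z_h^\alpha)\in[0,1]$ and moves according to $P_h(\cdot\mid s,a,z_h^\alpha)$. A profile $\pi=(\pi^\alpha)_\alpha$ of Markov policies determines the aggregates $z(\pi)$ by forward recursion in $h$. For a single policy $\pi$ and a sequence $z\in\mathcal Z^H$, let $\PP^{\pi,z}$ be the law of the trajectory. For $\lambda>0$, put
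\[
J(\pi,z)=\EE^{\pi,z}\sum_{h=1}^H\big[c_h(s_h,a_h,z_h)+\lambda\log\pi_h(a_h\mid s_h)\big],
\qquad B=H(3+\lambda\log A).
\]

\begin{defn}[Nash equilibrium]
A profile $\pi^*$ with aggregates $z^*=z(\pi^*)$ is a Nash equilibrium if $\pi^{*,\alpha}$ minimizes $J(\cdot,z^{*,\alpha})$ for $\nu$-almost every $\alpha$. Its state distributions are denoted by $\mu_h^{*,\alpha}$.
\end{defn}

An equilibrium exists if $\mathcal I=[0,1]$ with Lebesgue measure, $\mathcal S$ is a compact Euclidean set, the graphons and costs are continuous, and the kernels are weakly continuous \citep[Theorem 4.4]{zhang2023}. We use only its existence.

\begin{asmp}[Weakly monotone condition]\label{as:mono}
Let $\rho,\tilde\rho\in\Delta(\mathcal S\times\mathcal A)^{\mathcal I}$, and let $z_h,\tilde z_h$ be the aggregates of their state marginals. For every $h$,
\[
\int_{\mathcal I}\ip{\rho^\alpha-\tilde\rho^\alpha}{c_h(\cdot,\cdot,z_h^\alpha)-c_h(\cdot,\cdot,\tilde z_h^\alpha)}\,d\nu(\alpha)\ge0 .
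\]
\end{asmp}

\begin{asmp}[Coupling]\label{as:coup}
There are $L\ge0$ and $L_c\in[0,\infty]$ such that, for all $h,s,a,z,z'$,
\[
P_h(\cdot\mid s,a,z)\le e^{L\|z-z'\|}P_h(\cdot\mid s,a,z'),\qquad
|c_h(s,a,z)-c_h(s,a,z')|\le L_c\|z-z'\|,
\]
and $LH(B+HL_c)\le\lambda/400$, with the convention $0\cdot\infty=0$.
\end{asmp}

\begin{rem}
If the transitions do not depend on $z$, Assumption~\ref{as:coup} holds automatically with $L=0$ and $L_c=\infty$. This is the setting of Proposition 5.3 of \citet{zhang2023}, on which the proofs of \citet{dong2024} rest. The latter paper states no condition on the strength of the coupling, but Proposition~\ref{prop:three} shows that one is needed. On a finite state space, the congestion kernel $P_h(s'\mid s,a,z)\propto P_h^0(s'\mid s,a)e^{-Lz(s')/2}$ satisfies the first inequality.
\end{rem}

\begin{defn}[Linear GMFG]\label{def:lin}
There is a known map $\phi:\mathcal S\times\mathcal A\times\mathcal Z\to\mathbb R^d$ with $\|\phi\|\le1$ such that
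\[
P_h(\cdot\mid s,a,z)=\theta_h(z)\,\phi(s,a,z).
\]
Here $\theta_h(z)$ is an unknown $d$-tuple of signed measures with $\|\int V\,d\theta_h(z)\|\le\sqrt d\,\|V\|_\infty$ for all bounded $V$. The costs have one of the following forms, and the agents know which.
\begin{itemize}
\item[(a)] $c_h(s,a,z)=\ip{\phi(s,a,z')}{w_h(z)}$ for all $z'$, where $w_h(\cdot)$ is an unknown function with $\|w_h(z)\|\le\sqrt d$.
\item[(b)] $c_h(s,a,z)=\ip{\phi(s,a,z)}{w_h}$, where $w_h$ is an unknown vector.
\end{itemize}
\end{defn}

Constant $\theta_h$ gives the transition model of \citet{dong2024}. They describe the costs as linear without giving a formula, so we cover both natural readings: the aggregate enters through the weights in (a), and through the features in (b). Every tabular GMFG is of type (a), with one-hot features and $d=|\mathcal S|A$.

\paragraph{Bandit feedback}
In episode $t$ the agents use a profile $\pi_t$, with aggregates $z_t=z(\pi_t)$. Given the history $\mathcal F_{t-1}$ of the population, the trajectory of agent $\alpha$ has law $\PP^{\pi_t^\alpha,z_t^\alpha}$. The agent observes its own trajectory, the costs along it, and $z_t^\alpha$. It uses $z_t^\alpha$ only to evaluate $\phi$, so this last observation is not needed in tabular games.

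We write $\EE_t=\EE[\,\cdot\mid\mathcal F_{t-1}]$. As usual, $\nu$-integrals of adapted quantities are assumed to be adapted and to commute with expectations. This is automatic if $\mathcal I$ is countable or the randomization is jointly measurable. No independence across agents is used.

\section{Algorithm}

Every agent runs Algorithm~\ref{alg} separately, so we omit $\alpha$. Fix $\delta\in(0,1)$ and a sufficiently large absolute constant $C_0$. Set $R=36B$ and
\begin{gather*}
\iota_t=\log(8dHt/\delta),\qquad K_t=6d\iota_t,\qquad \varepsilon_t=e^{-2\iota_t},\qquad \beta_t=C_0d^3B\iota_t^3,\\
G_t=2R\sqrt{K_t},\qquad \sigma_t=48HG_t\sqrt{K_t\iota_t},\qquad \tau_t=\sigma_t+\lambda t/2 .
\end{gather*}
Episodes are grouped into epochs. Epoch $j$ starts at $t_j$ and has length $n_j=\lfloor\tau_{t_j}/\sigma_{t_j}\rfloor$, where $t_1=1$. Inside epoch $j$, the symbols $\iota,K,\varepsilon,\beta,G,\sigma$ denote the values at $t_j$, and $n=n_j$.

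\begin{algorithm}[h]
Let $\pi_1$ be uniform\;
\For{$j=1,2,\ldots$}{
Build the cells and the weights $\kappa_h$, and set $r_{t_j,X}=0$ for every cell $X$\;
\For{$t=t_j,\ldots,t_j+n_j-1$}{
Execute $\pi_t$ for one episode\;
Form $\hat Q_{t,h}$ by (\ref{eq:Qhat}), then update the vectors $r_{t,X}$ by (\ref{eq:r})\;
Set $\pi_{t+1,h}(a\mid s)\propto\pi_{t,h}(a\mid s)^{(\tau_t-\lambda/2)/\tau_{t+1}}\exp\big(-\hat Q_{t,h}(s,a)/\tau_{t+1}\big)$\;
}}
\caption{Online mirror descent for $\lambda$-regularized linear GMFG}\label{alg}
\end{algorithm}

The last line is a mirror descent step with learning rate $1/\tau_{t+1}$ and regularization $\lambda+\sigma_{t+1}-\sigma_t$. Policies are stored implicitly. Given access to $\phi$, they can be evaluated at any state in time polynomial in $t,d,A$. It remains to describe the gradient estimator.

\paragraph{Cells}
The first two epochs have no cells. For $j\ge3$ and each step $h$, let $\bar z_h$ be the average of $z_{t,h}$ over epoch $j-2$, and freeze the features at $\bar\phi=\phi(\cdot,\cdot,\bar z_h)$. The sample consists of the $n_{j-1}$ state-action pairs visited at step $h$ in epoch $j-1$, counted with multiplicity. Let $N$ be the number of sample points not yet in a cell. While $N\ge\beta$, create a new cell as follows.
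\begin{enumerate}
\item Let $\mathcal C$ consist of these $N$ points, and let $M=\varepsilon I+N^{-1}\sum_{\mathcal C}\bar\phi\bar\phi^\top$. While some point of $\mathcal C$ has $\bar\phi^\top M^{-1}\bar\phi>K$, delete it from $\mathcal C$ and recompute $M$ with the same $N$.
\item Round each entry of $M+\frac\varepsilon2I$ to the nearest multiple of $\varepsilon/d$. The resulting symmetric matrix $M_X$ satisfies $M\preceq M_X\preceq M+\varepsilon I\preceq2M$.
\item The new cell $X$ is $\{(s,a):\bar\phi^\top M_X^{-1}\bar\phi\le K\}$ minus the earlier cells of step $h$. Set
\[
u=M_X^{-1/2}\bar\phi\ \text{ on }X,\qquad \Omega_X=\varepsilon M_X^{-1},\qquad
\hat p_X=\frac{N}{n_{j-1}},\qquad \kappa_X=\min\Big\{1,\frac{\beta}{n\hat p_X}\Big\}.
\]
\end{enumerate}
Thus $\|u\|^2\le K$ and $\Omega_X\preceq I$. Let $\kappa_h(s,a)=\kappa_X$ on each cell $X$ of step $h$, and let $\kappa_h=1$ outside the cells.

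\paragraph{Optimistic returns}
Write $c_{t,h}=c_h(\cdot,\cdot,z_{t,h})$. We use a known cost $k_{t,h}$ and a sampled cost $l_{t,h}$.
\begin{itemize}
\item In type (a), $k_{t,h}=0$ and $l_{t,h}=c_{t,h}$.
\item In type (b), $l_{t,h}=0$. Call $(s,a)$ \emph{new} if $\phi(s,a,z_{t,h})$ is outside the span of $\{\phi(s_{i,h},a_{i,h},z_{i,h}):i<t\}$. Let $k_{t,h}=0$ on new pairs. On all other pairs let $k_{t,h}=c_{t,h}$, which the past observations determine by linearity.
\end{itemize}
Let $\psi(p)=\KL(p,\mathrm{Unif}(\mathcal A))\in[0,\log A]$. Along the trajectory of episode $t$, set $\hat V_{H+1}=0$ and
\[
y_{t,h}=l_{t,h}+\hat V_{h+1},\qquad
\hat V_h=(1-\kappa_h)(2+k_{t,h}+y_{t,h})+\lambda\psi\big(\pi_{t,h}(\cdot\mid s_{t,h})\big),
\]
where functions are evaluated at $(s_{t,h},a_{t,h})$. By backward induction, $y_{t,h}\ge0$ and $2+k_{t,h}+y_{t,h}\le B$.

\paragraph{Gradient estimator}
For a cell $X$ of step $h$, let $\hat v_{t,X}$ be the projection of $r_{t,X}/(9K)$ onto the ball of radius $R$. Put $\hat Q_{t,h}=0$ outside the cells, and
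\begin{align}
\hat Q_{t,h}&=(1-\kappa_X)\big(1+k_{t,h}+u^\top\hat v_{t,X}\big)\quad\text{on }X,\label{eq:Qhat}\\
r_{t+1,X}&=r_{t,X}+\Delta_{t,X},\qquad
\Delta_{t,X}=\one_X\big[u\,y_{t,h}-(uu^\top+\Omega_X)\hat v_{t,X}\big].\label{eq:r}
\end{align}
In (\ref{eq:r}), $\one_X$ and $u$ are evaluated at $(s_{t,h},a_{t,h})$. Note that $|\hat Q_{t,h}|\le G$ and $\|\Delta_{t,X}\|\le2KR$.

\section{Convergence analysis}

\paragraph{Convergence metric}
As in \citet{zhang2023} and \citet{dong2024}, let
\[
D^\alpha(\pi)=\sum_{h=1}^H\EE_{s\sim\mu_h^{*,\alpha}}\KL\big(\pi_h^{*,\alpha}(\cdot\mid s),\pi_h^\alpha(\cdot\mid s)\big),
\qquad D(\pi)=\int_{\mathcal I}D^\alpha(\pi)\,d\nu(\alpha).
\]

\paragraph{Linear GMFG with bandit feedback}
Our main result is the following.

\begin{thm}\label{thm:main}
Consider a linear GMFG that satisfies Assumptions~\ref{as:mono} and~\ref{as:coup}, and let $\pi^*$ be a Nash equilibrium. If all agents run Algorithm~\ref{alg}, then with probability at least $1-\delta$, for all $t\ge1$,
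\[
D(\pi_t)\le\frac{C\,d^4H^5(3+\lambda\log A)^3\,\log^7(8dHt/\delta)}{\lambda^2\,t},
\]
where $C$ is an absolute constant.
\end{thm}

This improves the rate $\tilde O(t^{-1/5})$ in Theorem 5.3 of \citet{dong2024}. Taking $d=|\mathcal S|A$ improves the rate $\tilde O(t^{-1/4})$ in their Theorem 5.2.

The proof does not show that $\hat Q_t$ is accurate in any single episode. It shows that the errors cancel. Let $v_t$ be the true coefficient vector on a cell, and let $\Lambda_t$ be the regularized second moment of $u$ on that cell. Up to bias terms,
\[
v_t-\hat v_t=\Lambda_t^{-1}\,\EE_t[r_{t+1}-r_t].
\]
The construction of the cells makes $\Lambda_t$ well conditioned, which keeps $r_t$ small. Every agent changes its policy slowly, so the aggregates and the transitions change slowly too, and therefore so does $\Lambda_t$. Summation by parts then leaves a remainder that the optimism from $\kappa$ pays for. Each epoch costs a polylogarithmic amount, and there are $\tilde O(1/\lambda)$ epochs up to time $t$.

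The dependence of the transitions on the population adds three errors. They come from the monotonicity inequality, from the performance difference identity, and from freezing the features. Each is a product of a policy error and an aggregate error. Their total is of order $L\sum_tD(\pi_t)$, and the regularization absorbs it.

\paragraph{Optimality of the rate}
Call a learning rule \emph{uncoupled} if the policy of each agent depends only on its own observations and its own randomization.

\begin{thm}\label{thm:lower}
Let $d\ge4$ be even, $\lambda\le1$ and $t\ge d/\lambda^2$. For every uncoupled rule there is a linear GMFG of dimension $d$, with $H=A=2$ and satisfying Assumptions~\ref{as:mono} and~\ref{as:coup}, in which
\[
\EE D(\pi_t)\ge\frac{d}{6400\,\lambda^2t}.
\]
\end{thm}

The proof is a standard application of Assouad's method. Changing a transition probability by $\Delta\le\lambda$ moves the equilibrium policy by order $\Delta/\lambda$, while changes of order $\sqrt{d/t}$ cannot be detected.

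\paragraph{Optimality of the coupling range}
For fixed $H,A,L_c$, Assumption~\ref{as:coup} allows $L$ up to a constant multiple of $\lambda$. Only the constant can be improved.

\begin{prop}\label{prop:three}
For every $\lambda\le1/8$ there is a tabular game with $H=3$ and $|\mathcal S|=A=2$ that satisfies Assumption~\ref{as:mono}, has $L_c=0$ and $L=8\lambda$, and has three Nash equilibria. No sequence of profiles satisfies $D(\pi_t)\to0$ for two of them.
\end{prop}

\section{Conclusion}

We have shown that the optimal last-iterate rate in regularized monotone linear GMFGs with bandit feedback is $\lambda^{-2}T^{-1}$, up to logarithms and polynomial factors in $d$ and $H$. The rate persists under population-dependent transitions, up to the order of coupling at which uniqueness can fail. We have not determined the optimal powers of $d$ and $H$. We also leave open whether the likelihood ratio bound in Assumption~\ref{as:coup} can be replaced by a bound in total variation.

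\appendix

\section{Proof of Theorem~\ref{thm:main}}

\paragraph{Elementary facts}
Since $B\ge\lambda\log2$, we have $HL\le1/4$ and $\lambda\le\sigma_1$. Since $\sigma_t$ is proportional to $\iota_t^{3/2}$ and $\iota_t>2$, the ratios $\sigma_t/t$ and $\tau_t/t$ are nonincreasing, and $\iota_{4t}\le2\iota_t$. The formula $\tau_t/\sigma_t=1+\lambda t/(2\sigma_t)$ gives
\[
1\le n_j\le t_j,\qquad n_j\le2n_{j-1}.
\]
If $t\le T$ lies in epoch $j$, then $1/n_j\le8\sigma_T/(\lambda t)$. Summing over $t$ shows that at most $9\sigma_T\iota_T/\lambda$ epochs start by time $T$. We take $C_0$ large enough that
\begin{equation}\label{eq:beta}
\beta\ge10^5K^{3/2}R\,\iota .
\end{equation}

For adapted $f_i\in[0,b]$, each of the inequalities
\begin{equation}\label{eq:chernoff}
\sum f_i\le2\sum\EE_if_i+by,\qquad \sum\EE_if_i\le2\sum f_i+2by
\end{equation}
holds for all partial sums with probability at least $1-e^{-y}$. This follows from Ville's inequality, because $e^x\le1+2x$ and $e^{-x}\le1-x/2$ on $[0,1]$.

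\paragraph{Notation}
Write $D_t^\alpha=D^\alpha(\pi_t)$ and $D_t=D(\pi_t)$. Let $\dist(z,z')=\sup_{\alpha,h}\|z_h^\alpha-z_h'^\alpha\|$ and $\gamma_t=\dist(z_t,z^*)$. Let $\zeta_t=BL\dist(z_t,\bar z)$ in epochs $j\ge3$, and $\zeta_t=0$ otherwise.

The remaining quantities belong to one agent. We omit $\alpha$ from them, and write $\overline Z_t,\overline O_t,\overline\chi_t,\overline\xi_t$ for the $\nu$-integrals of $Z_t,O_t,\chi_t,\xi_t$. Abbreviate $\EE_h^*=\EE_{s\sim\mu_h^*}$, and $P_h(z)V=\int V\,dP_h(\cdot\mid\cdot,\cdot,z)$. Define $\tilde V_{t,H+1}=0$ and
\begin{gather*}
Y_{t,h}=l_{t,h}+P_h(z_{t,h})\tilde V_{t,h+1},\qquad
\tilde Q_{t,h}=(1-\kappa_h)(1+k_{t,h}+Y_{t,h}),\\
\tilde V_{t,h}=\ip{\pi_{t,h}}{\tilde Q_{t,h}+1-\kappa_h}+\lambda\psi(\pi_{t,h}).
\end{gather*}
By backward induction, $\EE_t[y_{t,h}\mid s_{t,h},a_{t,h}]=Y_{t,h}(s_{t,h},a_{t,h})$. Moreover $0\le k_{t,h}+Y_{t,h}\le B-2$ and $0\le\tilde V_{t,h+1}\le B-3$. Put
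\begin{align*}
Z_t&=\sum_h\EE_h^*\ip{\pi_{t,h}+\pi_h^*}{\kappa_h},\qquad
O_t=\sum_h\EE_t\,\kappa_h(s_{t,h},a_{t,h}),\\
\mathcal E_t&=\sum_h\EE_h^*\ip{\pi_{t,h}-\pi_h^*}{\tilde Q_{t,h}-\hat Q_{t,h}}.
\end{align*}
In type (b), let $\chi_t$ be the $\EE_t$-expected number of new pairs visited in episode $t$. In type (a), let $\chi_t=0$. Finally, compare $\pi_t$ with $\pi^*$ under the current costs and the equilibrium transitions:
\[
\Gap_t=\EE^{\pi_t,z^*}\sum_h\big[c_{t,h}+\lambda\psi(\pi_{t,h})\big]
-\EE^{\pi^*,z^*}\sum_h\big[c_{t,h}+\lambda\psi(\pi_h^*)\big].
\]
We first derive the theorem from the lemmas, which are proved afterwards.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: one agent.} Lemma~\ref{lem:drift} defines a failure event $\mathcal B_j^\alpha$ for agent $\alpha$ in epoch $j$, of probability at most $2e^{-6\iota}$. By Lemma~\ref{lem:cells}, throughout that epoch,
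\begin{equation}\label{eq:O}
nO_t\le10H\beta\iota+Hn\one\{\mathcal B_j^\alpha\}.
\end{equation}
Lemma~\ref{lem:slow}(iii) with $f=\kappa_h$ gives
\begin{equation}\label{eq:Z}
Z_t\le2HD_t^\alpha+8O_t .
\end{equation}

Sum Lemma~\ref{lem:step} over $t\le T$, and apply Lemma~\ref{lem:error} in each epoch. This leaves one term $nZ_{t_j}/4$ per epoch. By Lemma~\ref{lem:slow}(ii), $Z_{t_j}\le2Z_t$ inside the epoch. So in a complete epoch this term is at most $\frac12\sum_tZ_t$. In the epoch containing $T$, use (\ref{eq:Z}), the bound $D_T^\alpha\le D_{T+1}^\alpha+1/n$ from Lemma~\ref{lem:slow}(ii), and $nH\le\tau_{t_j}/2$. They give
\[
nZ_{t_j}/4\le nZ_T/2\le\tfrac12\tau_{T+1}D_{T+1}^\alpha+H+4nO_T .
\]
The terms $5HG^2/\tau_{t+1}$ sum to at most $G\le\beta$ per epoch. Using (\ref{eq:O}) and $D_1^\alpha\le H\log A$, we obtain
\begin{align}
&\tfrac12\tau_{T+1}D_{T+1}^\alpha+\sum_{t\le T}\Big(\tfrac\lambda2D_t^\alpha+\Gap_t-\mathrm{Cpl}_t\Big)\notag\\
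&\quad\le(\lambda+\sigma_{T+1})H\log A+\sum_{t\le T}\big(\xi_t-\tfrac12Z_t+2\chi_t\big)
+40BH\beta_T\iota_T\sum_{j:\,t_j\le T}\big(1+t_j^2\one\{\mathcal B_j^\alpha\}\big).\label{eq:master}
\end{align}
Here $\xi_t$ is the martingale difference of Lemma~\ref{lem:error}, and
\[
\mathrm{Cpl}_t=HBL\gamma_t\sqrt{2D_t^\alpha}+6\zeta_t\sqrt{HD_t^\alpha}+102BL\sqrt H\,D_t^\alpha .
\]

\emph{Step 2: the coupling errors.} For $t$ in epoch $j\ge3$, let $D_t'$ be the average of $D_i$ over epoch $j-2$. For $j\le2$ let $D'_t=0$. Lemma~\ref{lem:slow}(i) and convexity give $\gamma_t\le\sqrt{8D_t}$ and $\zeta_t\le BL(\sqrt{8D_t}+\sqrt{8D_t'})$. By Jensen's inequality,
\[
\int\mathrm{Cpl}_t\,d\nu\le4HBL\,D_t+BL\sqrt H\,(128D_t+9D_t').
\]
Since $n_j\le4n_{j-2}$, we have $\sum_{t\le T}D_t'\le4\sum_{t\le T}D_t$. With Lemma~\ref{lem:mono} and Assumption~\ref{as:coup},
\[
\sum_{t\le T}\int(\mathrm{Cpl}_t-\Gap_t)\,d\nu\le L\,(168HB+8H^2L_c)\sum_{t\le T}D_t\le\frac\lambda2\sum_{t\le T}D_t .
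\]
Hence the sum on the left of (\ref{eq:master}) has a nonnegative $\nu$-integral.

\emph{Step 3: failures and new pairs.} By Markov's inequality, $\nu\{\alpha:\mathcal B_j^\alpha\text{ occurs}\}>t_j^{-2}$ has probability at most $2t_j^2e^{-6\iota}\le\delta/(8t_j^2)$. These probabilities sum to at most $\delta/4$.

Each agent visits at most $dH$ new pairs in total, because each such visit enlarges a span. Apply (\ref{eq:chernoff}) to the $\nu$-average of the number of new pairs visited in each episode. With probability at least $1-\delta/4$, this gives $\sum_t\overline\chi_t\le2dH+2H\log(4/\delta)$.

Let $U_T=C_1BH\beta_T\sigma_T\iota_T^2/\lambda$ for a large absolute constant $C_1$. Integrate (\ref{eq:master}), and use $H\log A\le B/\lambda$ and the bound on the number of epochs. With probability at least $1-\delta/2$, for all $T$,
\begin{equation}\label{eq:pop}
\tfrac12\tau_{T+1}D_{T+1}\le U_T+\sum_{t\le T}\big(\overline\xi_t-\tfrac12\overline Z_t\big),
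\qquad n\overline Z_T\le\tau_TD_T+U_T .
\end{equation}
The second inequality comes from (\ref{eq:O}) and (\ref{eq:Z}), with $n$ the length of the epoch containing $T$.

\emph{Step 4: the martingale.} Lemma~\ref{lem:error} and the Minkowski and Cauchy--Schwarz inequalities give
\[
\EE_t\overline\xi_t=0,\qquad |\overline\xi_t|\le\frac{n\overline Z_t}{100\iota},\qquad
\EE_t\overline\xi_t^{\,2}\le\Big(\int\sqrt{\EE_t\xi_t^2}\,d\nu\Big)^2\le\frac{\tau_tD_t\overline Z_t}{100\iota}.
\]
Let $I_t$ be the indicator that $\tau_tD_t\le4U_t$ and $n\overline Z_t\le5U_t$. It is $\mathcal F_{t-1}$-measurable.

Fix $T$ and put $\vartheta=2\iota_T/U_T$. Since $U_t/\iota_t$ is nondecreasing, $\vartheta\le4\iota/U_t$ for all $t\le T$. When $I_t=1$, it follows that $\vartheta|\overline\xi_t|\le1$ and $\vartheta\,\EE_t\overline\xi_t^{\,2}\le\overline Z_t/2$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ then gives $\EE_t\exp\big(\vartheta I_t(\overline\xi_t-\overline Z_t/2)\big)\le1$. Therefore
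\begin{equation}\label{eq:mart}
\sum_{t\le T}I_t\big(\overline\xi_t-\tfrac12\overline Z_t\big)\le U_T
\end{equation}
fails with probability at most $e^{-2\iota_T}\le\delta/(64T^2)$.

With probability at least $1-\delta$, both (\ref{eq:pop}) and (\ref{eq:mart}) hold for every $T$. On this event we show by induction that all $I_t$ equal one. First, $\tau_1D_1\le U_1$, so $I_1=1$ by (\ref{eq:pop}). If $I_1=\dots=I_T=1$, then (\ref{eq:pop}) and (\ref{eq:mart}) give $\tau_{T+1}D_{T+1}\le4U_T\le4U_{T+1}$. The second part of (\ref{eq:pop}) then gives $I_{T+1}=1$.

Thus $D_t\le8U_t/(\lambda t)$ for all $t$. The theorem follows because $U_t=O(d^4H^2B^3\iota_t^{13/2}/\lambda)$.
\end{proof}

\begin{lem}\label{lem:slow}
The following hold on every sample path.
\begin{itemize}
\item[(i)] $\gamma_t^2\le8D_t$.
\item[(ii)] Let $t$ be in epoch $j$, and put $b=1/(4n\sqrt{K\iota})$. Then $|\log(\pi_{t+1,h}/\pi_{t,h})|\le b/(2H)$ everywhere, and $\dist(z_t,z_{t+1})\le b$. For every agent, $\PP^{\pi_t,z_t}$ and $\PP^{\pi_{t+1},z_{t+1}}$ are within a factor $e^b$ of each other. Consequently the trajectory laws of any two episodes in epochs $j-1$ and $j$ are within a factor $2$, and $\zeta_t\le2BL/\sqrt{K\iota}$.
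\item[(iii)] For every bounded $f\ge0$ on $\mathcal S\times\mathcal A$,
\[
\EE_h^*\ip{\pi_{t,h}+\pi_h^*}{f}\le2\|f\|_\infty D_t^\alpha+8\,\EE_tf(s_{t,h},a_{t,h}).
\]
\end{itemize}
\end{lem}

\begin{proof}
Two probability measures within a factor $e^x$ of each other are at distance at most $2\tanh(x/2)\le x$. So changing the aggregates from $z$ to $z'$ changes a trajectory law by a factor of at most $e^{HL\dist(z,z')}$, and by at most $HL\dist(z,z')$ in norm.

For profiles $\pi,\pi'$ with aggregates $z,z'$, the bound $0\le W_h\le1$ gives
\[
\dist(z,z')\le\int\|\PP^{\pi,z}-\PP^{\pi',z'}\|\,d\nu\le\int\|\PP^{\pi,z}-\PP^{\pi',z}\|\,d\nu+HL\dist(z,z').
\]
Since $HL\le1/4$,
\begin{equation}\label{eq:flow}
\dist(z,z')\le2\int\|\PP^{\pi,z}-\PP^{\pi',z}\|\,d\nu .
\end{equation}

(i) By the chain rule, $D_t^\alpha=\KL(\PP^{\pi^*,z^*},\PP^{\pi_t,z^*})$. Apply (\ref{eq:flow}) and the Pinsker and Jensen inequalities.

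(ii) Write $\pi_{t,h}\propto e^{-f_t}$, where $f_1=0$ and $\tau_{t+1}f_{t+1}=(\tau_t-\lambda/2)f_t+\hat Q_{t,h}$. By induction, $\tau_t|f_t|\le(t-1)G$. Both $\tau_{t+1}-\tau_t$ and $\lambda/2$ are at most $\tau_t/t$, so
\begin{equation}\label{eq:logit}
|f_{t+1}-f_t|\le3G/\tau_{t+1}.
\end{equation}
Hence $|\log(\pi_{t+1,h}/\pi_{t,h})|\le6G/\tau_{t+1}\le6G/(n\sigma)=b/(2H)$. Now (\ref{eq:flow}) gives $\dist(z_t,z_{t+1})\le b$. The log-ratio of the two trajectory laws is at most $b/2+HLb\le b$.

The values of $b$ sum to $1/(4\sqrt{K\iota})\le1/4$ over an epoch, which gives the factor $2$. For the bound on $\zeta_t$, sum over epochs $j-2$, $j-1$ and $j$, and use $\iota_{t_j}\le2\iota_{t_{j-2}}$.

(iii) Let $F$ be a function of the trajectory with values in $[0,1]$. The variational formula for KL divergence gives
\[
\EE^{\pi^*,z^*}F\le D_t^\alpha+\log\EE^{\pi_t,z^*}e^F\le D_t^\alpha+2\EE^{\pi_t,z^*}F\le D_t^\alpha+4\EE_tF,
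\]
where the last step uses $e^{2HL}\le2$. Apply this to $f(s_h,a_h)/\|f\|_\infty$ and to $\ip{\pi_{t,h}}{f}(s_h)/\|f\|_\infty$, and add.
\end{proof}

\begin{lem}\label{lem:mono}
$\int\Gap_t\,d\nu\ge-8H^2LL_cD_t$.
\end{lem}

\begin{proof}
With $c_h^*=c_h(\cdot,\cdot,z_h^*)$,
\[
\Gap_t=J(\pi_t,z^*)-J(\pi^*,z^*)+\sum_h\big(\EE^{\pi_t,z^*}-\EE^{\pi^*,z^*}\big)(c_{t,h}-c_h^*).
\]
The first difference is nonnegative for almost every agent. If we replace $\EE^{\pi_t,z^*}$ by $\EE^{\pi_t,z_t}$, the sum has a nonnegative $\nu$-integral by Assumption~\ref{as:mono}. The replacement changes nothing if $L=0$. Otherwise it changes the sum by at most $H\cdot HL\gamma_t\cdot L_c\gamma_t\le8H^2LL_cD_t$.
\end{proof}

\begin{lem}\label{lem:step}
For every agent and episode,
\begin{align*}
\Gap_t\le{}&(\tau_t-\lambda/2)D_t^\alpha-\tau_{t+1}D_{t+1}^\alpha+(\sigma_{t+1}-\sigma_t)H\log A+\frac{5HG^2}{\tau_{t+1}}\\
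&+\mathcal E_t-Z_t+2BO_t+2\chi_t+HBL\gamma_t\sqrt{2D_t^\alpha}.
\end{align*}
\end{lem}

\begin{proof}
Put $F_h=k_{t,h}+Y_{t,h}\in[0,B-2]$, and define an auxiliary cost
\[
c_h^\circ=2+F_h-P_h(z_h^*)\tilde V_{t,h+1}
=2+k_{t,h}+l_{t,h}+\big(P_h(z_{t,h})-P_h(z_h^*)\big)\tilde V_{t,h+1}.
\]
Let $J^\circ(\pi)=\EE^{\pi,z^*}\sum_h[c_h^\circ+\lambda\psi(\pi_h)]$.

The last term of $c_h^\circ$ is at most $BL\gamma_t$ in absolute value. The function $c_{t,h}-k_{t,h}-l_{t,h}$ lies in $[0,1]$ and vanishes except on new pairs. Also $\PP^{\pi_t,z^*}\le2\PP^{\pi_t,z_t}$. With Pinsker's inequality, these facts give
\begin{equation}\label{eq:aux}
\Gap_t\le J^\circ(\pi_t)-J^\circ(\pi^*)+2\chi_t+HBL\gamma_t\sqrt{2D_t^\alpha}.
\end{equation}

For any policy $\pi$, telescoping gives
\[
J^\circ(\pi)-\EE_{\mu_1}\tilde V_{t,1}=\EE^{\pi,z^*}\sum_h\big[\ip{\pi_h}{2+F_h}+\lambda\psi(\pi_h)-\tilde V_{t,h}\big](s_h).
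\]
For $\pi=\pi_t$, the bracket equals $\ip{\pi_{t,h}}{\kappa_h(2+F_h)}$, so the right side is at most $2BO_t$. For $\pi=\pi^*$, we use $2+F_h\ge\tilde Q_{t,h}+1+\kappa_h$. The bracket is then at least
\[
\ip{\pi_h^*-\pi_{t,h}}{\tilde Q_{t,h}}+\lambda\psi(\pi_h^*)-\lambda\psi(\pi_{t,h})+\ip{\pi_h^*+\pi_{t,h}}{\kappa_h}.
\]
Subtracting the two bounds,
\begin{equation}\label{eq:opt}
J^\circ(\pi_t)-J^\circ(\pi^*)\le\sum_h\EE_h^*\big[\ip{\pi_{t,h}-\pi_h^*}{\hat Q_{t,h}}+\lambda\psi(\pi_{t,h})-\lambda\psi(\pi_h^*)\big]+\mathcal E_t-Z_t+2BO_t .
\end{equation}

Now fix $h$ and a state. By the update rule, for every distribution $p$ on $\mathcal A$,
\[
\tau_{t+1}\KL(p,\pi_{t+1})=(\tau_t-\lambda/2)\KL(p,\pi_t)+\ip{p}{\hat Q_t}+(\lambda+\sigma_{t+1}-\sigma_t)\psi(p)+\text{const}.
\]
Take the difference between $p=\pi_t$ and $p=\pi^*$. This shows that the bracket in (\ref{eq:opt}) is at most
\[
(\tau_t-\lambda/2)\KL(\pi^*,\pi_t)-\tau_{t+1}\KL(\pi^*,\pi_{t+1})+\tau_{t+1}\KL(\pi_t,\pi_{t+1})+(\sigma_{t+1}-\sigma_t)\log A .
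\]
By (\ref{eq:logit}) and Hoeffding's lemma, $\KL(\pi_t,\pi_{t+1})\le(6G/\tau_{t+1})^2/8$. Combining this with (\ref{eq:aux}) and (\ref{eq:opt}) proves the claim.
\end{proof}

\section{Auxiliary lemmas for gradient estimation}

Fix an agent and an epoch $j$. For a cell $X$ of step $h$ and an episode $t$ of this epoch, put
\[
p_{t,X}=\EE_t\one_X,\qquad \Lambda_{t,X}=\EE_t\big[\one_X(uu^\top+\Omega_X)\big],
\]
with the integrands evaluated at $(s_{t,h},a_{t,h})$.

\begin{lem}\label{lem:cells}
Each step has at most $\log_2t_j\le2\iota$ cells. There is an event $\mathcal G\in\mathcal F_{t_j-1}$, of probability at least $1-e^{-6\iota}$, on which for all cells $X$ and all $t$ in the epoch,
\[
p_{t,X}\le5\hat p_X,\qquad \Lambda_{t,X}\succeq\frac{\hat p_X}{64}I,\qquad O_t\le\frac{10H\beta\iota}{n}.
\]
\end{lem}

\begin{proof}
For $j\le2$ there are no cells and $n\le2$, so the claim is immediate. Let $j\ge3$ and $n'=n_{j-1}$.

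\emph{Counting cells.} Each deletion multiplies $\det M$ by $1-\bar\phi^\top M^{-1}\bar\phi/N\le e^{-K/N}$. The determinant always lies in $[\varepsilon^d,(1+\varepsilon)^d]$. So at most $Nd\log(1+1/\varepsilon)/K\le N/2$ points are deleted. The points that remain in $\mathcal C$ belong to the new cell, because $M_X\succeq M$. Thus $N$ at least halves with each cell, and there are at most $\log_2n'$ cells.

\emph{Uniform concentration.} Condition on $\mathcal F_{t_{j-1}-1}$, which fixes $\bar\phi$. Every $M_X$ belongs to the set of symmetric matrices that dominate $\varepsilon I$ and have entries in $[-2,2]\cap(\varepsilon/d)\mathbb Z$. This set has at most $e^{3d^2\iota}$ elements. Each cell, and also the complement of all cells, is determined by a list of at most $2\iota$ such matrices.

Let $\mathcal N$ be a $1/(640(K+1))$-net of the unit sphere, of size $e^{O(d\iota)}$. For every list, consider the indicators of the two sets just described, and the functions
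\[
f_\omega=\one_X\,\omega^\top(uu^\top+\Omega_X)\,\omega\in[0,K+1],\qquad\omega\in\mathcal N .
\]
Over all steps, there are $e^{O(d^2\iota^2)}$ such functions. Let $\mathcal G$ be the event that all of them satisfy (\ref{eq:chernoff}) on the sample of epoch $j-1$, with $y=C_2d^2\iota^2$. For a large absolute constant $C_2$, its probability is at least $1-e^{-6\iota}$. We take $C_0$ large enough that $\beta\ge8(K+1)y$.

\emph{Consequences.} By Lemma~\ref{lem:slow}(ii), the law of each sampled episode is within a factor $2$ of the law of episode $t$. The cell $X$ contains at most $N$ sample points. So on $\mathcal G$,
\[
p_{t,X}\le\frac2{n'}(2N+2y)\le5\hat p_X .
\]
In the same way, the complement of the cells has probability at most $5\beta/n'\le10\beta/n$. Hence $\EE_t\kappa_h\le5\beta(\log_2n'+2)/n\le10\beta\iota/n$.

Since $|\mathcal C|\ge N/2$ and $M_X\preceq2M$, the sum of $f_\omega$ over $\mathcal C$ is at least $\frac N2\,\omega^\top M_X^{-1/2}MM_X^{-1/2}\omega\ge N/4$. Therefore
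\[
N/4\le4n'\,\omega^\top\Lambda_{t,X}\,\omega+(K+1)y,
\]
which gives $\omega^\top\Lambda_{t,X}\omega\ge\hat p_X/32$ on the net. Since $\|\Lambda_{t,X}\|\le5(K+1)\hat p_X$, passing from the net to the sphere loses at most $\hat p_X/64$.
\end{proof}

\begin{lem}\label{lem:drift}
Let $\mathcal B_j^\alpha$ be the event that $\mathcal G$ fails, or that $\|r_{t,X}\|>81KR\iota$ for some cell $X$ of epoch $j$ and some $t_j\le t\le t_j+n$. Then $\PP(\mathcal B_j^\alpha)\le2e^{-6\iota}$.
\end{lem}

\begin{proof}
Condition on $\mathcal F_{t_j-1}$, assume $\mathcal G$, and fix a cell, which we omit from the notation. Put $r_*=9KR$.

Suppose $\|r_t\|\ge r_*$. Let $\omega=r_t/\|r_t\|$ and $a=\omega^\top\Lambda_t\omega$. Then $\hat v_t=R\omega$. Lemma~\ref{lem:cells} gives $p_t\le320a$, so $B^2p_t\le R^2a/4$. By Cauchy--Schwarz and $\|uu^\top+\Omega\|\le K+1$,
\[
\EE_t\ip{\omega}{\Delta_t}\le B\sqrt{p_ta}-Ra\le-\frac{Ra}2,\qquad
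\EE_t\|\Delta_t\|^2\le2KB^2p_t+2(K+1)R^2a\le3KR^2a .
\]
The increment $\|r_{t+1}\|-\|r_t\|$ is at most $\ip{\omega}{\Delta_t}+\|\Delta_t\|^2/(2r_*)$. Its absolute value is at most $\|\Delta_t\|\le r_*$. Therefore
\[
\EE_te^{(\|r_{t+1}\|-\|r_t\|)/r_*}\le1+\frac1{r_*}\Big(-\frac{Ra}2+\frac{3}{2r_*}\cdot3KR^2a\Big)=1 .
\]
If instead $\|r_t\|<r_*$, then $e^{\|r_{t+1}\|/r_*}\le e^{11/9}\le4$.

It follows that $\EE e^{\|r_t\|/r_*}\le1+4n\le5n$ throughout the epoch. So $\|r_t\|>9\iota r_*$ has probability at most $5ne^{-9\iota}$. A union bound over $n$ times and at most $Ht_j$ cells gives $5Ht_j^3e^{-9\iota}\le e^{-6\iota}$.
\end{proof}

\begin{lem}\label{lem:error}
There are $\mathcal F_t$-measurable random variables $\xi_t$ with
\[
\EE_t\xi_t=0,\qquad|\xi_t|\le\frac{nZ_t}{100\iota},\qquad\EE_t\xi_t^2\le\frac{\tau_tD_t^\alpha Z_t}{100\iota},
\]
such that for every $T$ in epoch $j$,
\[
\sum_{t=t_j}^T\mathcal E_t\le\sum_{t=t_j}^T\Big(\xi_t+6\zeta_t\sqrt{HD_t^\alpha}+102BL\sqrt H\,D_t^\alpha\Big)
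+\frac{nZ_{t_j}}4+4HGt_j^2\,\one\{\mathcal B_j^\alpha\}.
\]
\end{lem}

\begin{proof}
If $j\le2$, then $\mathcal E_t=0$ and we take $\xi_t=0$. If $\mathcal G$ fails, we take $\xi_t=0$ and use $|\mathcal E_t|\le2H(B+G)\le4HG$. From now on assume $j\ge3$ and $\mathcal G$. Sums over $X$ range over the cells of all steps that have $\kappa_X<1$. Elsewhere $\tilde Q_t=\hat Q_t=0$.

\emph{Decomposition.} For a cell $X$ of step $h$, put
\begin{gather*}
m_{t,X}=\EE_h^*\ip{\pi_{t,h}+\pi_h^*}{\one_X},\qquad
\eta_{t,X}=\EE_h^*\sum_a\one_X\frac{(\pi_{t,h}-\pi_h^*)^2}{\pi_{t,h}+\pi_h^*},\\
x_{t,X}=(1-\kappa_X)\,\EE_h^*\sum_a(\pi_{t,h}-\pi_h^*)\one_Xu,\qquad
g_{t,X}=\Lambda_{t,X}^{-1}x_{t,X}.
\end{gather*}
We have $1/\hat p_X=n\kappa_X/\beta$. Also, any two distributions satisfy $\sum_a(p-q)^2/(p+q)\le2\sum_a(\sqrt p-\sqrt q)^2\le2\KL(p,q)$. Hence
\begin{equation}\label{eq:sums}
\sum_X\frac{m_{t,X}}{\hat p_X}\le\frac{nZ_t}\beta,\qquad\sum_X\eta_{t,X}\le2D_t^\alpha .
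\end{equation}
We now omit the index $X$. By Cauchy--Schwarz and Lemma~\ref{lem:cells},
\begin{equation}\label{eq:xg}
\|x_t\|^2\le Km_t\eta_t\le Km_t^2,\qquad\|g_t\|\le64\sqrt K\,m_t/\hat p .
\end{equation}

By Definition~\ref{def:lin}, $l_{t,h}+P_h(\bar z_h)\tilde V_{t,h+1}=\bar\phi^\top q_t$ for some $q_t$ with $\|q_t\|\le\sqrt dB$. By Assumption~\ref{as:coup}, the remainder $\mathrm{err}_t=Y_{t,h}-\bar\phi^\top q_t$ satisfies $|\mathrm{err}_t|\le\zeta_t$. With $v_t=M_X^{1/2}q_t$, Pinsker's inequality and (\ref{eq:r}) give
\[
\mathcal E_t\le\sum_Xx_t^\top(v_t-\hat v_t)+\zeta_t\sqrt{2HD_t^\alpha},\qquad
\EE_t\Delta_t=\Lambda_t(v_t-\hat v_t)-p_t\Omega v_t+\EE_t[\one_Xu\,\mathrm{err}_t].
\]
Define $\xi_t=\sum_Xg_t^\top(\EE_t\Delta_t-\Delta_t)$. Multiply the second relation by $g_t^\top$, and bound its last term by Cauchy--Schwarz. This yields
\begin{equation}\label{eq:decomp}
\mathcal E_t\le\xi_t+\sum_X\big(g_t^\top\Delta_t+p_tg_t^\top\Omega v_t\big)
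+\zeta_t\Big(\sum_X\sqrt{p_t\,g_t^\top\Lambda_tg_t}+\sqrt{2HD_t^\alpha}\Big).
\end{equation}

\emph{Summation by parts.} Let $t$ and $t+1$ be in the epoch. Lemma~\ref{lem:slow}(ii) gives $m_t\le2m_{t_j}$ and $\|x_{t+1}-x_t\|\le\sqrt Km_t/(2n)$. It also gives $e^{-1/(4n)}\Lambda_t\preceq\Lambda_{t+1}\preceq e^{1/(4n)}\Lambda_t$, so $\|\Lambda_{t+1}^{-1}-\Lambda_t^{-1}\|\le\|\Lambda_t^{-1}\|/(2n)$. With $\Gamma=128\sqrt Km_{t_j}/\hat p$, we obtain
\[
\|g_t\|\le\Gamma,\qquad\|g_{t+1}-g_t\|\le\Gamma/n .
\]
Since $r_{t_j}=0$,
\[
\sum_{t=t_j}^Tg_t^\top\Delta_t=g_T^\top r_{T+1}-\sum_{t=t_j+1}^T(g_t-g_{t-1})^\top r_t\le2\Gamma\max_t\|r_t\| .
\]
Also $\|\Omega v_t\|\le\sqrt\varepsilon\|q_t\|\le B/n$, so the terms $p_tg_t^\top\Omega v_t$ sum over $t$ to at most $\Gamma B$.

Outside $\mathcal B_j^\alpha$, it follows from (\ref{eq:sums}) and (\ref{eq:beta}) that the middle term of (\ref{eq:decomp}) sums over $t$ to at most
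\[
163KR\iota\cdot128\sqrt K\cdot\frac{nZ_{t_j}}\beta\le\frac{nZ_{t_j}}4 .
\]
On $\mathcal B_j^\alpha$ we use $\|r_t\|\le2KRn$ instead. This gives at most $n^2Z_{t_j}/4\le Ht_j^2$.

\emph{The error from frozen features.} Apply Cauchy--Schwarz and then Lemma~\ref{lem:slow}(iii) with $f=\one_X(g_t^\top u)^2\le K\|g_t\|^2$:
\[
(g_t^\top\Lambda_tg_t)^2=(g_t^\top x_t)^2\le\eta_t\big(2K\|g_t\|^2D_t^\alpha+8\,g_t^\top\Lambda_tg_t\big).
\]
Since $\|g_t\|^2\le64\,g_t^\top\Lambda_tg_t/\hat p$ and $p_t\le5\hat p$, this gives $p_t\,g_t^\top\Lambda_tg_t\le\eta_t(8p_t+640KD_t^\alpha)$. There are at most $2H\iota$ cells, and $\sum_Xp_t\le H$. So (\ref{eq:sums}) gives
\[
\sum_X\sqrt{p_t\,g_t^\top\Lambda_tg_t}\le\sqrt{2D_t^\alpha\,(8H+1280HK\iota D_t^\alpha)}
\le4\sqrt{HD_t^\alpha}+51\sqrt{HK\iota}\,D_t^\alpha .
\]
Because $\zeta_t\sqrt{K\iota}\le2BL$, the last term of (\ref{eq:decomp}) is at most $6\zeta_t\sqrt{HD_t^\alpha}+102BL\sqrt HD_t^\alpha$. This proves the bound on $\sum_t\mathcal E_t$.

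\emph{The martingale differences.} The event $\mathcal G$ and the vectors $g_t$ are $\mathcal F_{t-1}$-measurable, so $\EE_t\xi_t=0$. By (\ref{eq:xg}), (\ref{eq:sums}) and (\ref{eq:beta}),
\[
|\xi_t|\le4KR\sum_X\|g_t\|\le256K^{3/2}R\,\frac{nZ_t}\beta\le\frac{nZ_t}{100\iota}.
\]
Since $|y_{t,h}-u^\top\hat v_t|\le G$ and $\hat v_t^\top\Omega\hat v_t\le G^2$,
\[
\EE_t(g_t^\top\Delta_t)^2\le2G^2g_t^\top\Lambda_tg_t\le128G^2\|x_t\|^2/\hat p\le256G^2KD_t^\alpha\,m_t/\hat p .
\]
At most $H$ cells are visited in an episode, and $nH\le\tau_t/(48G)$. Hence
\[
\EE_t\xi_t^2\le H\sum_X\EE_t(g_t^\top\Delta_t)^2\le256HG^2KD_t^\alpha\,\frac{nZ_t}\beta
\le\frac{6GK}\beta\,\tau_tD_t^\alpha Z_t\le\frac{\tau_tD_t^\alpha Z_t}{100\iota}.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Let $m=d/2$, $\mathcal S=\{1,\dots,m\}$, $\mathcal A=\{0,1\}$ and $W_h\equiv0$, and let $\mu_1$ be uniform. The costs are $c_1=0$ and $c_2(s,a,z)=\one\{s=1\}$. Put $\Delta=\frac18\sqrt{m/t}\le\min\{\lambda,1/8\}$.

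For $\omega\in\{\pm1\}^m$, let the pair $(s,a)$ lead to state $1$ with probability $\frac12+a\omega_s\Delta$, and to state $2$ otherwise. With one-hot features, this is a linear GMFG that satisfies both assumptions with $L=L_c=0$. Its equilibrium is uniform at step $2$, and
\[
\pi_1^*(1\mid s)=\frac1{1+e^{\omega_s\Delta/\lambda}},\qquad
\Big|\pi_1^*(1\mid s)-\frac12\Big|=\frac12\tanh\frac\Delta{2\lambda}\ge\frac\Delta{5\lambda}.
\]

Fix an agent and a state $s$, and flip $\omega_s$. Each episode starts at $s$ with probability $1/m$. By the chain rule, the KL divergence between the two laws of the agent's observations before episode $t$ is at most
\[
\frac tm\cdot\frac{4\Delta^2}{1/4-\Delta^2}\le\frac13 .
\]
By Pinsker's inequality, the probability of any event differs by at most $1/2$ between the two laws.

Now draw $\omega$ uniformly. With probability at least $1/4$, the numbers $\pi_{t,1}^\alpha(1\mid s)$ and $\pi_1^*(1\mid s)$ are not strictly on the same side of $1/2$. In that case the KL divergence at $s$ is at least $2\Delta^2/(25\lambda^2)$. Averaging over $s$, $\alpha$ and $\omega$ gives
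\[
\EE D(\pi_t)\ge\frac{\Delta^2}{50\lambda^2}=\frac d{6400\lambda^2t}.
\]
Some fixed $\omega$ attains at least this average.
\end{proof}

\section{Proof of Proposition~\ref{prop:three}}

\begin{proof}
Let $\mathcal S=\mathcal A=\{0,1\}$, $W_h\equiv1$, $s_1=0$ and $s_2=a_1$. At step $2$ let
\[
P_2(1\mid s,a,z)=\tfrac12+2\lambda\big(z(1-s)-z(s)\big)\in[\tfrac14,\tfrac34].
\]
The logarithms of these transition probabilities are $8\lambda$-Lipschitz in $z$. The only nonzero cost is $c_3(s,a,z)=s$. It does not depend on $z$, so $L_c=0$ and Assumption~\ref{as:mono} holds with equality.

Actions at steps $2$ and $3$ have no effect, so best responses are uniform there. Suppose all agents choose $a_1=1$ with probability $(1+x)/2$. Then action $0$ costs $4\lambda x$ more than action $1$ in expectation. The regularized best response chooses $a_1=1$ with probability $(1+\tanh2x)/2$.

The equation $x=\tanh2x$ has three solutions, and each gives an equilibrium. These equilibria prescribe different action distributions at the common initial state. By Pinsker's inequality, $D(\pi_t)$ cannot tend to zero for two of them.
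\end{proof}

\end{document}
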